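# A LOW-MEMORY ALGORITHM FOR BOUND-CONSTRAINED OPTIMIZATION AND PORTFOLIO SELECTION PROBLEMS WITH LARGE OUTLYING EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the eigenvalues of a positive definite $n\times n$ matrix lie in $[\mu,L]$, except for $r$ larger ones bounded by $\Lambda$. The conjugate gradient method then minimizes the associated quadratic with $O(r+\sqrt{L/\mu}\,\log(2/\epsilon))$ matrix–vector products and four stored vectors. We show that both properties survive, up to logarithmic factors and a workspace of about $r^2$ numbers, when finite bounds and an arbitrary separable convex term are added. Given $r,\mu,L,\Lambda$, our randomized method uses $O((r+\sqrt{L/\mu})\log^9 n\,\log(2\Lambda/(\mu\epsilon)))$ products. It stores a constant number of vectors and $O(r^2\log^4 n)$ other numbers. The analysis assumes exact arithmetic and exact solution of scalar subproblems. We apply the result to portfolio selection with minimum and maximum proportions.

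**Mathematics Subject Classification.** 90C06, 90C20, 90C25, 65K05.

**Keywords.** Conjugate gradient, bound constraints, low memory, outlying eigenvalues, portfolio selection.

## 1. Introduction

Two properties make the conjugate gradient (CG) method [13] suitable for large problems: it keeps only a few vectors, and a few very large eigenvalues hardly delay it. The second property matters in portfolio selection, where a small number of risk factors dominate the covariance matrix.

For the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TVx-b^Tx, \tag{1}$$

CG takes the steps $x_{k+1}=x_k+\alpha_kd_k$ with $d_k=-g_k+\beta_kd_{k-1}$, where $g_k=Vx_k-b$. Suppose that $V$ is symmetric and that, for some $0<\mu\le L\le\Lambda$ and $1\le r\le n$,

$$\mu I\preceq V\preceq\Lambda I,\qquad\text{at most } r \text{ eigenvalues of } V \text{ exceed } L. \tag{2}$$

Put $\kappa=L/\mu$. In exact arithmetic, CG reaches relative accuracy $\epsilon$ after

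$$O\big(r+\sqrt\kappa\,\log(2/\epsilon)\big) \tag{3}$$

products with $V$ [1]. The costs of the outliers and of the remaining spectrum are added.

Diphofu, Kaelo and Tufa [7] proposed a nonlinear CG method and proved its global convergence under the strong Wolfe conditions. They computed a minimum-variance portfolio by eliminating the budget constraint, and left minimum and maximum proportions of the assets for future work. Bounds cannot be eliminated in the same way. They lead to

$$\min_x\ \tfrac12x^TVx+h(x),\qquad h(x)=\sum_{i=1}^nh_i(x_i), \tag{4}$$

where $h_i$ is closed and convex with domain $[l_i,u_i]$. Linear terms, transaction costs and $\ell_1$ penalties can be included in $h$. We ask whether (4) can be solved with the count (3) *and* without storing long matrices. Below, $\tilde O$ hides powers of $\log(n\Lambda/(\mu\epsilon))$.

Polyak [18] extended CG to bounds by running it on a sequence of faces, and Schmelzer and Stoll [20] recently gave a matrix-free method of this type. The storage is small, but (3) applies to each face separately. Dostál and Schöberl [8] proved a global rate for a related method in terms of the full condition number $\Lambda/\mu$. Accelerated proximal gradient methods [17] need $\tilde O(\sqrt{\Lambda/\mu})$ products. Interior point methods with CG as the inner solver give $\tilde O(\sqrt n(r+\sqrt\kappa))$ for bound constraints.

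A second approach spends memory. Symoens and Vanroose [21] minimize over a growing basis and obtain Krylov convergence asymptotically. One may also compute a low-rank approximation of $V$ [9] and take proximal steps in its metric [2], which stores at least $nr$ numbers. Karmarkar, O'Carroll and Sidford [15] use stored low-rank models to reduce the number of products for matrix games, and list memory improvements as a further question.

A third approach treats the large eigenvalues through $r$ dual variables. A cutting plane method is run on these variables, with an accelerated method inside, as in Gladin *et al.* [11] and Xu [25]. This can be done with $\tilde O(n+r^2)$ storage, but the nesting multiplies the costs and gives $\tilde O(r\sqrt\kappa)$ products.

We obtain the additive count with this storage. Under (2), with finite bounds and known $r,\mu,L,\Lambda$, Theorem 4.1 solves (4) with probability at least $1-1/n$ using

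$$\tilde O(r+\sqrt\kappa)\ \text{products},\qquad O(n)+\tilde O(r^2)\ \text{storage},\qquad \tilde O\big((r+\sqrt\kappa)(n+r^2)\big)\ \text{other operations}.$$

Arithmetic is exact, and a subproblem in a single coordinate counts as one operation. To our knowledge, no earlier method has the first two bounds together. Up to logarithms, the terms $r$ and $\sqrt\kappa$ are both needed at polynomial accuracy, even for (1) with unlimited memory [3]. The method is not itself a CG recurrence. Its core, Theorem 3.1, is deterministic and allows a nonquadratic objective.

Section 2 describes the method and Section 3 proves its convergence. Section 4 treats (4) and portfolio selection, and Section 5 concludes.

## 2. The method

We first consider the problem

$$\min_x\ f(x)+\tfrac12\|B^Tx\|^2+h(x), \tag{5}$$

where $f$ has condition number $\kappa=L/\mu$. The $n\times m$ matrix $B$ is available only through products with $B$ and $B^T$, and is never stored. Section 4 reduces (4) to (5).

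The method repeats an accelerated primal–dual iteration. A long run of this iteration needs a good metric on the dual space $\mathbb R^m$, and the metric depends on which coordinates are nearly fixed by $h$. Computing a metric costs about $m$ products, so we can afford only polylogarithmically many. The main point, proved in Lemma 3.4, is that $O(\log n)$ runs and metrics suffice to halve the error.

Several ingredients are known. The inner iteration is of the type introduced in [4, 5], with an entropy for signed variables similar to that of [10]. The metric is computed by a Lewis weight iteration [6], which was extended to Huber-type losses in [14]. Lee and Sidford [16] used such weights to make barrier methods depend on the rank, and Xiong and Freund [24] studied primal–dual iterations rescaled by a barrier Hessian.

We write $\circ$ for the entrywise product and $\|y\|_G^2=y^TGy$. Quotients and inequalities between vectors are entrywise. Put $X=\prod_i[l_i,u_i]$, $R=\|u-l\|$ and

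$$
\begin{gathered}
J=\lceil\log_2n\rceil+3,\qquad \nu=\ln(1+n),\qquad \Gamma=96J(m+1),\qquad K=\Gamma\sqrt J,\\
N=\big\lceil\max\{\sqrt\kappa,\,8\nu K\}\big\rceil,\qquad T=96J^2N.
\end{gathered}
$$

We smooth each $h_i$ as follows. Let $\pi_i(t)$ minimize $h_i(z)+\frac12(z-t)^2$. For $\tau>0$, call $(v,s,c,\sigma)$ a *$\tau$-rectangle* of $h_i$ if, for some $\theta\in\mathbb R$ and $\rho>0$,

$$v\pm c=\pi_i(\theta\pm\rho),\qquad s=\theta-v,\qquad \sigma=\rho-c,\qquad c\sigma=\tau. \tag{6}$$

Thus $(v,s)$ is the centre of a rectangle of area $4\tau$ with two opposite corners on the graph of $\partial h_i$. For a single bound $v\ge0$ this gives $s=-\tau/v$, the derivative of the logarithmic barrier.

The *state* of the method is $(\Delta,\hat x,\hat y,G,w,\zeta)$. Here $\Delta>0$, $\hat x\in X$, $\hat y\in\mathbb R^m$, $G\succeq0$ is an $m\times m$ matrix, and $w,\zeta\in\mathbb R^n$ with $w\ge0$. A state defines the separable function

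$$\omega(v)=\frac{3L}{2N}\|v-\hat x\|^2+\frac{N\Delta}{\nu}\sum_i\psi(a_i(v)),\qquad a(v)=\frac{w\circ v-\zeta}{\Delta},$$

where $\psi(t)=(|t|+1/n)\ln(1+n|t|)-|t|$.

---

**Algorithm 1. Inner iteration.** The input is a state and a positive vector $\tau\in\mathbb R^n$.

1. Set $x_0=\hat x$, $y_0=\hat y$ and $v_{-1}=v_0=\arg\min_{\mathbb R^n}\omega$.
2. For $k=1,\dots,T$:
   - Compute $y_k$ from
   $$y_k+NG(y_k-y_{k-1})=B^T(2v_{k-1}-v_{k-2}). \tag{7}$$
   - Set $z_k=(1-1/N)x_{k-1}+v_{k-1}/N$.
   - Find vectors $v_k,s_k,c_k,\sigma_k$, whose $i$th entries form a $\tau_i$-rectangle of $h_i$ for each $i$, such that
   $$\nabla f(z_k)+By_k+s_k+\nabla\omega(v_k)-\nabla\omega(v_{k-1})=0. \tag{8}$$
   - Set $x_k=(1-1/N)x_{k-1}+v_k/N$.
3. Return the averages $(\bar x,\bar\sigma,\bar\alpha,\bar c,\bar\beta)$ of $(x_k,\ \sigma_k,\ \sigma_k\circ v_k,\ c_k,\ c_k\circ s_k)$ over $k=1,\dots,T$.

---

Equation (8) splits into $n$ independent subproblems, each in the two scalars $\theta,\rho$. We count such a subproblem, or the minimization of $\omega$ in one coordinate, as one operation.

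---

**Algorithm 2. Weights.** The input is an $n\times(m+1)$ matrix $C$, a positive vector $c$ and a number $H>0$. For $\gamma\ge0$, let $P(\gamma)$ be the diagonal matrix with entries $1/\max\{L,\gamma_i/c_i\}$.

1. Set $\gamma_i=\max\{\sqrt{LH},\,H/c_i\}$.
2. Repeat $\lceil\log_2\log_2n\rceil$ times, for all $i$ simultaneously:
$$\gamma_i\leftarrow\max\{|t_i|:\ t\in\operatorname{range}C,\ \|t\|^2_{P(\gamma)}\le H\}.$$
3. Return $\gamma$ and $P=P(\gamma)$.

---

**Algorithm 3. The low-memory method.**

1. Set $\Delta=\Lambda^2R^2/L$, $\hat x=(l+u)/2$, $\hat y=B^T\hat x$, $G=(\Lambda/L)I$ and $w=\zeta=0$.
2. If $\Delta\le\mu\epsilon^2R^2/2$, return $\hat x$. Otherwise set $\delta=\Delta/(16J^2)$ and $H=8J\delta$.
3. Run Algorithm 1 with $\tau_i^0=\delta/(6n)$. Call its output $(x^0,\sigma^0,\alpha^0,c^0,\beta^0)$.
4. For $j=1,\dots,J$, keeping the state unchanged:
   - Set $\tilde c^j=\sum_{k<j}c^k$ and $q^j=\nabla f(x^0)+\big(\sum_{k<j}\beta^k\big)/\tilde c^j$.
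   - Run Algorithm 2 on $([B,\ q^j],\tilde c^j,H)$ to obtain $\gamma^j$ and $P^j$.
   - Run Algorithm 1 with $\tau_i^j=\tau_i^0+P^j_{ii}(\gamma_i^j)^2/\Gamma$. Call its output $(x^j,\sigma^j,\alpha^j,c^j,\beta^j)$.
5. Replace the state by the following one and go to Step 2:
$$\Delta'=\frac\Delta2,\qquad \hat x'=x^0,\qquad w'=\sum_{j=0}^J\sigma^j,\qquad \zeta'=\sum_{j=0}^J\alpha^j,$$
$$G'=\sum_{j=1}^JB^TP^jB,\qquad \hat y'\in\arg\min_y\sum_{j=1}^J\|By+q^j\|_{P^j}^2.$$

---

## 3. Global convergence

We work under the following assumptions, with $n\ge2$ and $m\ge1$.

**Assumption 3.1.** *The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\Lambda\ge\max\{L,\|B\|^2\}$.*

**Assumption 3.2.** *Each $h_i$ is closed and convex with domain $[l_i,u_i]$, where $-\infty<l_i<u_i<\infty$.*

Let $x^*$ solve (5), and put

$$g^*=\nabla f(x^*),\qquad y^*=B^Tx^*,\qquad s^*=-g^*-By^*\in\partial h(x^*).$$

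The function $\phi(x)=f(x)-f(x^*)-g^{*T}(x-x^*)$ satisfies the standard inequalities

$$\tfrac\mu2\|x-x^*\|^2\le\phi(x),\qquad \|\nabla f(x)-g^*\|^2\le2L\phi(x). \tag{9}$$

For $d\in\mathbb R^n$ put $[d]=\sqrt L\|d\|+K\Delta^{-1/2}\|w\circ d\|_1$. We call a state *valid* if

$$\phi(\hat x)\le\Delta,\qquad \|\hat y-y^*\|_G^2\le\Delta,\qquad \|w\circ x^*-\zeta\|_1\le\Delta, \tag{10}$$

and

$$|d^TB\eta|\le[d]\,\|\eta\|_G\qquad\text{for all } d\in\mathbb R^n,\ \eta\in\mathbb R^m. \tag{11}$$

**Lemma 3.1.** *Fix $i$ and $\tau>0$. Each $\theta\in\mathbb R$ determines exactly one $\tau$-rectangle of $h_i$. The centres $(v,s)$ form the graph of the subdifferential of a closed convex function $h_i^\tau$, whose domain contains $(l_i,u_i)$. Every $\tau$-rectangle satisfies*

$$\sigma|v-x|+c|s-t|\le(s-t)(v-x)+3\tau\qquad\text{whenever } t\in\partial h_i(x). \tag{12}$$

*Proof.* The graph of $\partial h_i$ is parametrized by $z\mapsto(\pi_i(z),z-\pi_i(z))$. Both components are continuous and nondecreasing. The product of their increments over $[\theta-\rho,\theta+\rho]$ is $4c\sigma$. Once positive, this product increases strictly when the interval is enlarged. It vanishes at $\rho=0$, and it tends to infinity with $\rho$ because $2c\to u_i-l_i$. This gives existence and uniqueness.

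Of two intervals with product $4\tau$, neither strictly contains the other. Hence both endpoints increase with $\theta$, and $v,s$ are nondecreasing in $\theta$. Since $v+s=\theta$, the centres form a complete nondecreasing curve. Such a curve is the graph of the subdifferential of a closed convex function [19, Thm. 24.3].

If $x+t\ge\theta+\rho$, then $x-v\ge c$ and $t-s\ge\sigma$. Expanding $(x-v-c)(t-s-\sigma)\ge0$ gives (12). The case $x+t\le\theta-\rho$ is symmetric. In the remaining case $|v-x|\le c$ and $|s-t|\le\sigma$, which also gives (12).

Finally, $v\in[l_i,u_i]$, so $s\to\pm\infty$ as $\theta\to\pm\infty$. Applying (12) with an arbitrary $x\in(l_i,u_i)$ shows that $v$ tends to $u_i$ and $l_i$, respectively. This proves the claim about the domain. □

Consequently (8) is the optimality condition of the strongly convex problem

$$\min_v\ (\nabla f(z_k)+By_k)^Tv+\sum_ih_i^{\tau_i}(v_i)+D(v,v_{k-1}), \tag{13}$$

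where $D(v',v)=\omega(v')-\omega(v)-\nabla\omega(v)^T(v'-v)$. Algorithm 1 is therefore well defined, and $\bar x\in X$.

**Lemma 3.2.** *Let the state be valid, let $\delta=\Delta/(16J^2)$ and let $\sum_i\tau_i\le\delta/3$. Then the output of Algorithm 1 satisfies $\bar c\circ\bar\sigma\ge\tau$ and*

$$\phi(\bar x)+\|\bar\sigma\circ x^*-\bar\alpha\|_1+\|\bar c\circ s^*-\bar\beta\|_1\le2\delta. \tag{14}$$

*Proof.* The first claim follows from $c_k\circ\sigma_k=\tau$ and the Cauchy–Schwarz inequality.

*Properties of $D$.* Put $A(v)=\|a(v)\|_1$, so that $A(x^*)\le1$. Since $\psi''(t)=1/(|t|+1/n)$, Taylor's formula and the Cauchy–Schwarz inequality give

$$D(v',v)\ge\frac{3L}{2N}\|v'-v\|^2+\frac{N\Delta}{2\nu}\cdot\frac{\|a(v')-a(v)\|_1^2}{1+\max\{A(v),A(v')\}}.$$

Let $M=24\nu+3$ and $Y=\{v:A(v)\le M\}$. If $A=A(v)\ge1$ and $v'=x^*$, the last fraction is at least $(A-1)^2/(A+1)>A-3$. Hence

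$$D(x^*,v)\le12N\Delta\quad\Longrightarrow\quad A(v)<M. \tag{15}$$

Also $1+M\le28\nu$ and $N^2\ge64\nu^2K^2$. So for $v,v'\in Y$ and $d=v'-v$,

$$D(v',v)\ge\frac{3L}{2N}\|d\|^2+\frac{K^2}{N\Delta}\|w\circ d\|_1^2\ge\frac L{2N}\|d\|^2+\frac1{2N}[d]^2. \tag{16}$$

*The energy.* Write $\xi_k=v_k-x^*$, $\eta_k=y_k-y^*$ and $d_k=v_k-v_{k-1}$. Define

$$Q_k=\frac N2\|\eta_k\|_G^2+d_k^TB\eta_k+\frac1{2N}[d_k]^2,\qquad E_k=D(x^*,v_k)+Q_k+(N-1)\phi(x_k).$$

By (11), $Q_k\ge0$. From $0\le\psi(t)\le|t|\ln(1+n|t|)$, (9), (10) and $N^2\ge\kappa$, we get

$$D(x^*,v_0)\le\omega(x^*)\le3N\Delta+N\Delta.$$

Since $d_0=0$, it follows that $E_0\le6N\Delta=T\delta$. We prove by induction that, for $1\le k\le T$,

$$E_k+\phi(x_k)+\|\sigma_k\circ\xi_k\|_1+\|c_k\circ(s_k-s^*)\|_1\le E_{k-1}+\delta. \tag{17}$$

*The induction step.* The earlier steps give $E_{k-1}+\delta\le12N\Delta$. Thus $v_{k-1}\in Y$ by (15). For the moment, let $v_k$ solve (13) with the extra constraint $v\in Y$, and define $x_k$ from this point. We will show that the constraint is inactive.

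Points of $\prod_i(l_i,u_i)$ near $x^*$ are interior to $Y$, so the subdifferential sum rule applies. There is therefore a vector $s_k$ whose entries are subgradients of the $h_i^{\tau_i}$ at $v_k$, and for which the optimality inequality over $Y$ holds. Let $c_k,\sigma_k$ complete the corresponding rectangles. Testing the optimality inequality at $x^*$, and using $g^*+By^*+s^*=0$, gives

$$\big(\nabla\phi(z_k)+B\eta_k+s_k-s^*\big)^T\xi_k\le D(x^*,v_{k-1})-D(x^*,v_k)-D(v_k,v_{k-1}). \tag{18}$$

We bound the three parts of the left side from below.

Let $\ell$ be the linearization of $\phi$ at $z_k$. Since $x_k-z_k=d_k/N$,

$$\phi(x_k)\le\Big(1-\frac1N\Big)\ell(x_{k-1})+\frac1N\ell(v_k)+\frac L{2N^2}\|d_k\|^2.$$

Using $\ell(x_{k-1})\le\phi(x_{k-1})$ and $\ell(x^*)\le0$, we obtain

$$\nabla\phi(z_k)^T\xi_k\ge N\phi(x_k)-(N-1)\phi(x_{k-1})-\frac L{2N}\|d_k\|^2. \tag{19}$$

Next put $e_k=\eta_k-\eta_{k-1}$. Equation (7) reads $\eta_k+NGe_k=B^T(\xi_k-d_k+d_{k-1})$. Multiplying by $\eta_k^T$ and dropping $\|\eta_k\|^2$ gives

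$$\xi_k^TB\eta_k\ge\frac N2\big(\|\eta_k\|_G^2-\|\eta_{k-1}\|_G^2+\|e_k\|_G^2\big)+d_k^TB\eta_k-d_{k-1}^TB\eta_{k-1}-d_{k-1}^TBe_k.$$

By (11), $d_{k-1}^TBe_k\le\frac N2\|e_k\|_G^2+\frac1{2N}[d_{k-1}]^2$. Therefore

$$\xi_k^TB\eta_k\ge Q_k-Q_{k-1}-\frac1{2N}[d_k]^2. \tag{20}$$

Finally, summing (12) over the coordinates gives

$$(s_k-s^*)^T\xi_k\ge\|\sigma_k\circ\xi_k\|_1+\|c_k\circ(s_k-s^*)\|_1-\delta. \tag{21}$$

Inserting (19)–(21) and (16) in (18) proves (17) for the constrained point. In particular $D(x^*,v_k)\le12N\Delta$, so $v_k$ is interior to $Y$ by (15). The optimality inequality is then the equation (8), and the constrained point is the actual iterate. This completes the induction.

Averaging (17) over $k$, and using convexity and $E_0\le T\delta$, gives (14). □

**Lemma 3.3.** *The output of Algorithm 2 satisfies*

$$\sum_iP_{ii}\gamma_i^2\le2(m+1)H,\qquad |t_i|\le\gamma_i\|t\|_P/\sqrt H\quad\text{for all } t\in\operatorname{range}C. \tag{22}$$

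*Moreover, for $t\in\operatorname{range}C$,*

$$\sum_i\min\{t_i^2/L,\ c_i|t_i|\}\le H\quad\Longrightarrow\quad\|t\|_P^2\le H. \tag{23}$$

*Each iteration needs $O(m)$ products with $C$ and $C^T$, $O(mn+m^3)$ other operations and $O(n+m^2)$ storage.*

*Proof.* Let $\gamma^{(k)}$ be the iterates, and let $p^{(k)}$ be the diagonal of $P(\gamma^{(k)})$. If the columns of $U$ are a $P(\gamma^{(k)})$-orthonormal basis of $\operatorname{range}C$, then $(\gamma_i^{(k+1)})^2=H\sum_jU_{ij}^2$. Hence

$$\sum_ip_i^{(k)}(\gamma_i^{(k+1)})^2\le(m+1)H.$$

To compute the iterate, form $C^TP(\gamma^{(k)})C$ column by column and factor it to find $Z$ with $U=CZ$. Then accumulate the squares one column of $U$ at a time. This has the stated cost.

Since $p_i^{(0)}(\gamma_i^{(0)})^2=H$, we have $\gamma^{(1)}\le\gamma^{(0)}$. The update preserves the entrywise order, so $\gamma^{(k+1)}\le\gamma^{(k)}$ for all $k$. This gives the second part of (22).

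Put $S_k=\sum_ip_i^{(k)}(\gamma_i^{(k)})^2$. The numbers $p_i^{(k)}\gamma_i^{(k)}=\min\{\gamma_i^{(k)}/L,c_i\}$ do not increase with $k$. Thus

$$S_{k+1}\le\sum_ip_i^{(k)}\gamma_i^{(k)}\gamma_i^{(k+1)}\le\sqrt{S_k(m+1)H}.$$

As $S_0=nH$, we get $S_k\le n^{2^{-k}}(m+1)H$. This gives the first part of (22).

Let $t$ satisfy the hypothesis of (23). Then $|t|\le\gamma^{(0)}$. If $|t|\le\gamma^{(k)}$, then $p_i^{(k)}t_i^2\le\min\{t_i^2/L,c_i|t_i|\}$ for every $i$. Hence $\sum_ip_i^{(k)}t_i^2\le H$, and so $|t|\le\gamma^{(k+1)}$. Induction proves (23). □

The next lemma is the central step. The weights $\tau^j$ need not approach a fixed point. It is enough that each coordinate is dealt with in some round, which may depend on the coordinate.

**Lemma 3.4.** *Steps 3–5 of Algorithm 3 turn a valid state into a valid state.*

*Proof.* Note that

$$2(m+1)H=\Gamma\delta/6,\qquad JH=8J^2\delta=\Delta'. \tag{24}$$

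By (22), $\sum_i\tau_i^j\le\delta/3$, so Lemma 3.2 applies to every run. It gives

$$\phi(\hat x')\le2\delta\le\Delta',\qquad \|w'\circ x^*-\zeta'\|_1\le2(J+1)\delta\le\Delta'.$$

*The bound on $\hat y'$.* Fix $j\ge1$ and write $t=By^*+q^j$ as $e+z$, where

$$e=\nabla f(x^0)-g^*,\qquad z=\frac{\sum_{k<j}\beta^k}{\tilde c^j}-s^*.$$

By (9) and (14), $\|e\|^2\le4L\delta$ and $\|\tilde c^j\circ z\|_1\le2J\delta$. Since $|t_i|\le2\max\{|e_i|,|z_i|\}$ and $J\ge4$,

$$\sum_i\min\{t_i^2/L,\ \tilde c_i^j|t_i|\}\le\frac4L\|e\|^2+2\|\tilde c^j\circ z\|_1\le16\delta+4J\delta\le H.$$

By (23), $\|By^*+q^j\|_{P^j}^2\le H$. The normal equations for $\hat y'$ now give

$$\|\hat y'-y^*\|_{G'}^2\le\sum_{j=1}^J\|By^*+q^j\|_{P^j}^2\le\Delta'.$$

Thus (10) holds for the new state.

*The bound on $B$.* Let $\mathcal I$ be the set of indices $i$ such that $P_{ii}^j=1/L$ for some $j$. We claim that

$$\text{for every } i\notin\mathcal I \text{ there is } j\in\{1,\dots,J\} \text{ with } \gamma_i^j\le\Gamma w_i'. \tag{25}$$

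For such an $i$ we have $P_{ii}^j(\gamma_i^j)^2=\tilde c_i^j\gamma_i^j$ for all $j$. Suppose first that $c_i^j\le\tilde c_i^j$ for some $j\ge1$. Then

$$w_i'\ge\sigma_i^j\ge\frac{\tau_i^j}{c_i^j}\ge\frac{\tilde c_i^j\gamma_i^j}{\Gamma c_i^j}\ge\frac{\gamma_i^j}\Gamma.$$

Otherwise $\tilde c_i^j$ at least doubles in every round, so $\tilde c_i^J\ge2^{J-1}c_i^0\ge nc_i^0$. In this case (22) and (24) give

$$\tilde c_i^J\gamma_i^J\le\frac{\Gamma\delta}6=\Gamma n\tau_i^0\le\Gamma nc_i^0\sigma_i^0\le\Gamma\tilde c_i^Jw_i'.$$

This proves (25).

Now let $t=B\eta$, so that $\|\eta\|_{G'}^2=\sum_j\|t\|_{P^j}^2$. By the definition of $\mathcal I$,

$$\sum_{i\in\mathcal I}t_i^2\le L\|\eta\|_{G'}^2.$$

For $i\notin\mathcal I$, (22), (24) and (25) give

$$|t_i|\le\Gamma w_i'\|\eta\|_{G'}/\sqrt H=K(\Delta')^{-1/2}w_i'\|\eta\|_{G'}.$$

Splitting $d^Tt$ over $\mathcal I$ and its complement proves (11) for the new state. □

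**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold and let $0<\epsilon<1$. Algorithm 3 returns $x\in X$ with $\|x-x^*\|\le\epsilon R$. It uses $O(\mathcal N)$ gradients of $f$ and products with $B$ and $B^T$, where*

$$\mathcal N=\big(\sqrt\kappa+m\log^{5/2}n\big)\log^3n\,\log\frac{2\Lambda}{\mu\epsilon}.$$

*It uses $O((n+m^2)\mathcal N)$ other operations, and it stores a constant number of vectors of length $n$ and $O(m^2)$ other numbers.*

*Proof.* The initial state is valid. Indeed, $\phi(\hat x)\le LR^2\le\Delta$ and $\|\hat y-y^*\|_G^2\le\Lambda^2R^2/L$, while

$$|d^TB\eta|\le\sqrt\Lambda\|d\|\|\eta\|=\sqrt L\|d\|\|\eta\|_G.$$

By Lemma 3.4 all states are valid, and (9) gives the accuracy.

The number $\Delta$ is halved $O(\log(2\Lambda/(\mu\epsilon)))$ times. Each halving takes $(J+1)T=O(J^3N)$ inner steps. Each step needs one gradient, two products and $O(n+m^2)$ other operations, once $I+NG$ has been factored. These steps dominate the cost of Algorithm 2 and of the factorizations.

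All sums and averages are accumulated as the method runs. The normal equations for $\hat y'$ and the matrix $G'$ are read from the running sum of $[B,\ q^j]^TP^j[B,\ q^j]$. This gives the storage bound. □

These bounds do not depend on $h$, on the number of active constraints or on strict complementarity.

## 4. Quadratic problems

To apply Theorem 3.1 to (4), we need a splitting $V=A+BB^T$ in which $B$ is not stored. We use the standard randomized subspace iteration [12], started from a subsampled Hadamard matrix [22], and keep only the data needed to repeat it. We include the proof of the form that we need.

**Lemma 4.1.** *Let (2) hold and put $m=\lceil96r\ln^2(2n)\rceil$. With $O(m\log n)$ products with $V$ and $O(mn\log n+m^3)$ other operations, one can compute a representation of a random $n\times m$ matrix $B$ with these properties:*

1. *The representation and its computation need $O(n+m^2)$ storage.*
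2. *A product with $B$ or $B^T$ costs $O(\log n)$ products with $V$ and $O(n\log n+m^2)$ other operations.*
3. *With probability at least $1-1/n$, we have $\mu I\preceq V-BB^T\preceq5LI$.*

*Proof.* Put $W=V-\mu I$, and let the columns of $U$ be orthonormal eigenvectors for its $r$ largest eigenvalues. Let $n'\in[n,2n)$ be a power of two. Take the first $n$ rows of the orthogonal Hadamard matrix of order $n'$ and multiply them by independent random signs. Let $\Omega$ consist of $m$ columns of the result, drawn independently and uniformly. It is described by $n+m$ numbers, it can be applied by the fast Hadamard transform, and $\|\Omega\|\le\sqrt m$.

By Hoeffding's inequality and a union bound over at most $2n^2$ entries, with probability at least $1-1/(2n)$ every candidate column $z$ satisfies $\|U^Tz\|^2\le6r\ln(2n)/n'$. Fix such signs. The mean of $U^Tzz^TU$ over the candidates is $I/n'$.

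We use the matrix Chernoff inequality [23]: if independent positive semidefinite $r\times r$ matrices have norms at most $\beta$ and their sum has mean $\alpha I$, then the sum is at least $\alpha I/2$ except with probability at most $re^{-\alpha/(8\beta)}$. By the choice of $m$, this probability is at most $1/(2n)$ here. Hence, with probability at least $1-1/n$,

$$U^T\Omega\Omega^TU\succeq\frac m{4n}I.$$

On this event every $c\in\mathbb R^r$ equals $U^T\Omega y$ for some $y$ with $\|\Omega y\|\le2\sqrt n\|c\|$.

Let $q=\lceil\log_2(4\sqrt n)\rceil$ and $S=W^q\Omega$. Form $S^TWS$ column by column, and compute an $m\times m$ matrix $Z$ such that $ZZ^T$ is its pseudoinverse. Set $B=WSZ$, storing only $Z$ and the description of $\Omega$. This gives the stated costs, and

$$x^T(W-BB^T)x=\min_y\|x-Sy\|_W^2\ge0.$$

Given $x$, let $x_+$ be its projection on the eigenvectors of $W$ with eigenvalues above $2L$. Choose $y$ as above so that $U^TSy=U^Tx_+$. The required vector $c$ has norm at most $(2L)^{-q}\|x\|$. Thus $Sy-x_+$ is orthogonal to $U$, and its norm is at most $2\sqrt n\,2^{-q}\|x\|\le\|x\|/2$. Therefore

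$$\|x-Sy\|_W\le\|x-x_+\|_W+\|Sy-x_+\|_W\le\big(\sqrt{2L}+\tfrac12\sqrt L\big)\|x\|\le2\sqrt L\|x\|.$$

So $0\preceq W-BB^T\preceq4LI$, and adding $\mu I$ finishes the proof. □

**Theorem 4.1.** *Let $n\ge2$ and $0<\epsilon<1$. Suppose that (2) and Assumption 3.2 hold, that $r,\mu,L,\Lambda$ are given, and that $V$ is available only through products. There is a randomized method which, with probability at least $1-1/n$, returns $x\in X$ within distance $\epsilon R$ of the solution of (4). It uses $O(\mathcal M)$ products with $V$, where*

$$\mathcal M=\big(\sqrt\kappa+r\log^{9/2}n\big)\log^4n\,\log\frac{2\Lambda}{\mu\epsilon}.$$

*It uses $O((n+r^2\log^4n)\mathcal M)$ other operations, and it stores a constant number of vectors of length $n$ and $O(r^2\log^4n)$ other numbers.*

*Proof.* Take $B$ from Lemma 4.1 and put $f(x)=\frac12x^T(V-BB^T)x$. Then (4) coincides with (5), and $\|B\|^2\le\Lambda$. With probability at least $1-1/n$, Assumption 3.1 holds with the constants $\mu,5L,5\Lambda$. Apply Theorem 3.1 with $m=O(r\log^2n)$. Each gradient of $f$, and each product with $B$ or $B^T$, costs $O(\log n)$ products with $V$. □

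### 4.1. Application in portfolio selection

Let $V$ be the covariance matrix of $n$ stocks and let $x_i$ be the proportion invested in stock $i$. Consider

$$
\begin{cases}
\text{minimize} & F(x)=\frac12x^TVx+\sum_ih_i(x_i)\\
\text{subject to} & \sum_ix_i=1,\quad l_i\le x_i\le u_i.
\end{cases}\tag{26}
$$

When each $h_i$ vanishes on $[l_i,u_i]$, this is the minimum-variance problem of [7] with the bounds suggested there. Other choices include expected returns and convex transaction costs. Condition (2) holds in any factor model $V=\Phi+\Psi$ in which $\Phi\succeq0$ has rank at most $r$ and $\mu I\preceq\Psi\preceq LI$. The matrix $\Psi$ need not be diagonal, and the decomposition need not be known.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, suppose that (26) is feasible and that each $h_i$ has a known Lipschitz constant $M_h$ on its domain. Put $M_0=M_h+\Lambda\max_{x\in X}\|x\|$. With probability at least $1-1/n$, one can compute an exactly feasible portfolio within distance $\epsilon R$ of the optimal one. The bounds of Theorem 4.1 hold with $\log(2\Lambda/(\mu\epsilon))$ replaced by $\log(2nM_0/(\mu\epsilon R))$.*

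*Proof.* Let $x^*$ solve (26) and put $e(x)=\mathbf 1^Tx-1$. On $X$, the function $F$ is $M_0$-Lipschitz in the $\ell_1$ norm. Every $x\in X$ is within $\ell_1$ distance $|e(x)|$ of a feasible portfolio. Hence $x^*$ minimizes the $\mu$-strongly convex function $F+M_0|e|$ on $X$.

Let $x_\rho$ minimize $F+\frac\rho2e^2$ on $X$. Then

$$\frac\mu2\|x_\rho-x^*\|^2\le F(x_\rho)+M_0|e(x_\rho)|-F(x^*)\le M_0|e(x_\rho)|-\frac\rho2e(x_\rho)^2\le\frac{M_0^2}{2\rho}.$$

The choice $\rho=4M_0^2/(\mu\epsilon^2R^2)$ gives $\|x_\rho-x^*\|\le\epsilon R/2$.

The penalized problem has the form (4) with the matrix $V+\rho\mathbf 1\mathbf 1^T$. This matrix has at most $r+1$ eigenvalues above $L$, and its norm is at most $\Lambda+n\rho$, where $\Lambda\le2M_0/R$. Apply Theorem 4.1 with accuracy $\epsilon/2$. Finally, project the result on the feasible set of (26). This takes $O(n\log n)$ operations by sorting, and it does not increase the distance to $x^*$. □

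## 5. Conclusion and future work

Bounds and separable convex terms can be added to a strongly convex quadratic while keeping, up to logarithmic factors, the additive cost that CG pays for large eigenvalues. Only a constant number of long vectors and $\tilde O(r^2)$ other numbers are stored. In particular, this holds for portfolios with minimum and maximum proportions.

The result is a complexity bound in exact arithmetic. Its constants and logarithmic powers are large, and we have not tested the method numerically or studied rounding errors. It does not reproduce the gains that CG obtains from small outliers or from clusters inside $[\mu,L]$. It remains open whether the $r^2$ workspace and the dependence on $\log\Lambda$ can be removed, and whether the same storage suffices for general nonseparable constraints.
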